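# The Depth of Hard Retrieval in Next Token Prediction with Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2024) describe a self-attention layer trained on next-token prediction as an automaton with one hard retrieval step and one soft composition step. We ask: *How many retrieval steps does the limiting automaton have, and how long does it take to learn?* Gradient descent breaks the ties of the first step through further diverging components, each growing like the logarithm of the previous one. We determine the largest possible number of components for a vocabulary of size $K$. It is $\log_2K-O(1)$ for orthogonal embeddings, $\Theta(K)$ under any fixed bound larger than one on the condition number, and $\Theta(K^2)$ in general. This yields a non-elementary lower bound for a convex training problem. On a dataset of polynomial size, with nearly orthonormal embeddings and sequences of length at most three, the model reaches small loss in polynomial time. It then predicts one token with probability at least $0.9$ until the number of steps is a tower of $\Omega(K)$ exponentials, and finally converges to a different token. Exact minimization over a norm ball needs a radius of comparable size.

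## 1 Introduction

One-layer attention is among the few language models whose training is understood on arbitrary data. Li et al. (2024) attach a *token-priority graph* (TPG) to each query token and prove two limits for gradient descent with the log-loss. The weights align with the solution $W^{\rm svm}$ of an SVM defined by these graphs. Their projection onto a subspace defined by the strongly connected components (SCCs) converges to a finite matrix $W^{\rm fin}$. The two limits are summarized as
$$W(\tau)\approx C(\tau)\,W^{\rm svm}+W^{\rm fin},\qquad C(\tau)\to\infty .$$
In this picture $W^{\rm svm}$ retrieves tokens from the prompt and $W^{\rm fin}$ mixes them.

These limits do not determine the output when tokens from different SCCs tie under $W^{\rm svm}$. Such ties arise easily, for instance when one label has tight constraints against two tokens. We study two questions:

- *How many diverging components are needed to describe the trained model on every prompt?*
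- *Can the convergence theorem be strengthened to a useful rate for the model's predictions?*

Both answers depend on one integer, the *depth* $h$ of the training problem.

**Theorem 1 (informal).** *Gradient descent satisfies*
$$W(\tau)\approx V_1\log\tau+V_2\log\log\tau+\dots+V_h\log^{(h)}\tau+W^\circ,\qquad V_1=W^{\rm svm}.$$
*Predictions come within $\epsilon$ of their limits after a number of steps that is a tower of height $h-1$ over a power of $1/\epsilon$, and this can be necessary. The largest depth over all datasets is as follows.*

| Embeddings | Largest depth |
|---|---|
| almost every choice | $1$ |
| orthogonal | $\log_2K-O(1)$ |
| condition number at most a fixed $\kappa_0>1$ | $\Theta(K)$ |
| linearly independent, as in Li et al. | $\Theta(K^2)$ |

Expansions in iterated logarithms are due to Soudry et al. (2018) and Haiden et al. (2017). The latter also give graphs of logarithmic depth. Our contributions concern how deep the expansion can be and what this costs:

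1. We construct attention problems of depth $\Omega(K)$ with nearly orthonormal embeddings, and of depth $\Omega(K^2)$ in general (Section 5). Both are exponentially deeper than any orthogonal instance.
2. We prove matching upper bounds (Section 4). The main one is $h\le100\kappa K$, where $\kappa$ is the condition number of the Gram matrix.
3. We control the constructed instances at every step of training, with polynomial error. This gives an explicit lower bound of tower size for gradient descent and for the regularization path (Section 5).

## 2 Problem Setup

*Notation.* Norms of matrices are Frobenius norms. Put $\phi_0(t)=t$ and $\phi_j=\log(1+\phi_{j-1})$. Put ${\rm tow}(0)=1$ and ${\rm tow}(j+1)=e^{{\rm tow}(j)}$.

**Self-attention model.** The embeddings $e_1,\dots,e_K$ are the rows of $E$. The Gram matrix $G=EE^\top$ has extreme eigenvalues $\lambda_-\le\lambda_+$, and $\kappa=\lambda_+/\lambda_-$. The *table* of a weight matrix $W$ is $w(x,k)=e_x^\top We_k$. The last token $k$ of a sequence is its query. A token $x$ that occurs $N_x$ times in the sequence receives attention
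$$p(x)\propto N_x\,e^{w(x,k)} .$$

**Assumption 1.** The embeddings are linearly independent with norm at most one, and the prediction head is their dual basis.

**Assumption 2.** The label of each training sequence occurs in that sequence.

Up to scaling, these are Assumptions 1 and 2 of Li et al. They hold throughout, and they make $p$ the model's next-token distribution.

**Empirical risk minimization.** For $n$ samples with labels $y_i$, let $F(W)=-\sum_i\log p_i(y_i)$ and $\mathcal L=F/n$. The second derivative of $\mathcal L$ in direction $\Delta$ is an average of variances of $e_x^\top\Delta e_k$, so $\mathcal L$ is convex and $1$-smooth. We consider two algorithms.

1. **Gradient descent:** $W(\tau+1)=W(\tau)-\eta\nabla\mathcal L(W(\tau))$, with $0<\eta\le1$. We write $\gamma=\eta/n$ and $t=\gamma\tau$.
2. **Regularization path:** $\bar W_R\in\arg\min_{\|W\|\le R}\mathcal L(W)$.

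### 2.1 Token-priority Graphs

We view the $K$ TPGs as one graph on the vertex set $[K]^2$. A sample with query $k$ and label $y$ contributes an edge $f$ from $(y,k)$ to $(x,k)$ for each token $x\ne y$ in its sequence. The edge has *feature* $a_f=(e_y-e_x)e_k^\top$ and *margin* $\langle a_f,W\rangle=w(y,k)-w(x,k)$. Then
$$-\nabla F=\sum_f\pi_fa_f,\tag{1}$$
where $\pi_f$ is the sum of $p_i(x)$ over the samples that contribute $f$. A dataset is *acyclic* if this graph is.

### 2.2 A Hierarchy of Graph-SVMs

Let $S_0$ be the set of edges inside SCCs, $U_0$ the span of their features, and $T_1$ the set of all other edges. While $T_j\neq\emptyset$, define
$$V_j=\arg\min\{\|V\|:\ V\perp U_{j-1},\ \ \langle a_f,V\rangle\ge1\ \text{ for all } f\in T_j\}.$$
A *multiplier* is a vector $\alpha\ge0$ on the tight edges of $T_j$ such that $V_j\in\sum_f\alpha_fa_f+U_{j-1}$. One exists by the KKT conditions. By averaging, some multiplier has a support that contains all other supports. Call this support $S_j$, and set
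$$U_j=U_{j-1}+{\rm span}\{a_f:f\in S_j\},\qquad T_{j+1}=\{f\in T_j\setminus S_j:\langle a_f,V_j\rangle=1\}.$$

**Definition 1.** The *depth* $h$ is the number of levels $j\ge1$ with $T_j\ne\emptyset$.

Thus $V_1=W^{\rm svm}$, and $U_0$ is the cyclic subspace of Li et al. Write $v_j$ for the table of $V_j$. A *$j$-component* is a connected component of the undirected graph on $[K]^2$ with edge set $S_0\cup\dots\cup S_j$. It has at most $K$ vertices.

**Lemma 1.**

1. *Every level is feasible. The $V_j$ are nonzero and pairwise orthogonal, and $V_j\in U_j$. In particular $h\le K^2$.*
2. *An edge of $S_l$ has margin $\mathbf 1[j\le l]$ under $V_j$. Every other edge is discarded at some level $l$, meaning that its margin is $1$ under $V_j$ for $j<l$ and exceeds $1$ under $V_l$.*
3. *$W\perp U_j$ if and only if its table is constant on $j$-components. Every table $w$ is the table of some $W$ with $\|W\|\le\|w\|/\lambda_-$.*

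## 3 Global Convergence of Gradient Descent

The next theorem explains why depth matters. It adapts the expansions cited above to softmax attention with cycles, and it includes a rate.

**Theorem 2.** *Suppose $h\ge1$. For every initialization there are a matrix $W^\circ$ and a number $b>0$ such that*
$$W(\tau)=\sum_{j=1}^h\phi_j(t)V_j+W^\circ+O\big(\phi_{h-1}(t)^{-b}\big).$$
*On every prompt, the next-token distribution converges with error $O(\phi_{h-1}(t)^{-b})$. The constants depend on the instance.*

The limiting automaton therefore has $h$ retrieval steps. Given the query $k$, it keeps the tokens of the prompt that maximize $v_1(\cdot,k)$. Among those it keeps the maximizers of $v_2(\cdot,k)$, and so on. It then applies the softmax of $W^\circ$ to the survivors.

## 4 Upper Bounds on the Depth

**Theorem 3.**

- **(a)** *For Lebesgue-almost every $E$, all datasets have $h\le1$.*
- **(b)** *If the embeddings are orthogonal, then $h\le\log_2K$. For orthonormal embeddings and $K\ge5$, some dataset has $h=\lfloor\log_2(K-3)\rfloor$.*
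- **(c)** *For all embeddings and datasets, $h\le\min\{100\,\kappa K,\ K^2\}$.*

Part (a) does not follow directly from the genericity result of Soudry et al., because the $K^2$ vectors $e_xe_k^\top$ cannot be perturbed independently. The example in (b) is that of Haiden et al., and the upper bound shows it is optimal.

For (c), we show that an edge can stay tight for many levels only if those levels have large norm. A level has large norm only if it merges many vertices, and the supply of vertices is limited.

## 5 Lower Bounds for Learning the Automaton

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Consider either case below, and suppose $h\ge2$.*

- **(A)** *$0<\delta\le1/2$ and $h=\lfloor c\delta^2K\rfloor$.*
- **(B)** *$h=\lfloor cK\rfloor^2$.*

*Then there are embeddings in $\mathbb R^K$ and an acyclic dataset of depth $h$ with at most $K^C$ sequences, each of length at most three. The entries of $G$ are rationals with numerators and denominators of size at most $K^C$. In case (A), the embeddings have unit norm and $\sum_{x'\ne x}|\langle e_x,e_{x'}\rangle|\le\delta$ for every $x$. For $W(0)=0$ and every $\eta\in(0,1]$:*

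1. *On some prompt, the formula $C(\tau)W^{\rm svm}+W^{\rm fin}$ gives two tokens limiting probability $1/2$ each. Gradient descent gives one of them probability $\Theta(1/\phi_{h-1}(t))$.*
2. *On a prompt containing tokens $o$ and $u$,*
$$\mathcal L(W(\tau))\le10^{-3}\quad\text{and}\quad p(o)\ge0.9\qquad\text{whenever }K^C/\eta\le\tau\le{\rm tow}(h),$$
*yet $p(u)\to1$ as $\tau\to\infty$.*
3. *On the same prompt, $\bar W_R$ gives $p(u)\le2/3$ for all $R\le{\rm tow}(h-1)$, yet $p(u)\to1$ as $R\to\infty$.*

In case (A), $\kappa\le(1+\delta)/(1-\delta)$. Theorems 3 and 4 therefore give the table in Theorem 1. Part 1 shows that the rate in Theorem 2 is optimal up to the exponent $b$. Part 2 rules out any elementary bound, in terms of the input size, on the time at which predictions settle. Part 3 shows that solving the norm-constrained problem exactly does not help.

**Idea of the construction.** Consider a zigzag path on $2D$ tokens. Giving all its edges margin one costs norm about $D^{1/2}$. If every second edge is frozen at margin zero, the same task requires a ramp of norm about $D^{3/2}$. A small correlation lets this ramp hold many other zigzags at margin exactly one, with zero multipliers. Each level uses one ramp and freezes half of the next zigzag.

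To reach depth $K$ or $K^2$, the same tokens must serve under many queries. The obstacle is that attention couples all features through the single Kronecker product $G\otimes G$. We arrange 25 copies of the tokens cyclically, so that $G\otimes G$ acts on the symmetric subspace as a prescribed *sum* of Kronecker products.

## 6 Related Work

The SVM view of attention comes from Tarzanagh et al. (2023), and its graph form from Li et al. (2024). Huang et al. (2024) prove polynomial rates of directional convergence for a two-stage normalized method. They assume orthonormal embeddings and exclude tokens that are both above and below others in the priority order. Our bounds concern predictions, which the direction alone does not determine, so they do not conflict with these results. Vural et al. (2026) study non-orthogonal random embeddings over a few gradient steps.

Soudry et al. (2018, Theorem 13) introduced the recursion on support vectors with zero multipliers. They obtained an expansion with bounded remainder for separable binary data, and showed that one level suffices for almost all such data. Ji and Telgarsky (2018) separate the finite and diverging parts for nonseparable data. Wu et al. (2025) show that gradient descent and the regularization path can drift apart when their condition on the support vectors fails. With unrestricted features, depth equal to the dimension is easy to obtain by taking partial sums of an orthonormal basis. Theorem 3 shows that the features of attention are far more constrained.

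The closest work is Haiden et al. (2017), on quiver representations. For one query with orthogonal embeddings and an acyclic graph, the Graph-SVM is their *weight grading* and our hierarchy is their *iterated weight filtration*. They prove an expansion with bounded remainder for an exponential gradient flow. Lam (2026) recovers it by other methods. We take from Soudry et al. and Haiden et al. the method of comparing with an approximate trajectory, and the choice of its offset by a convex minimization. We know of no earlier counterpart to the upper bounds in Theorem 3(b,c) or to Theorem 4.

## 7 Discussion

The two limits of Li et al. cannot be upgraded to a two-term description of the model on all prompts, or to an elementary convergence time. Their assumptions allow $\Theta(K^2)$ diverging components. Results proved for orthogonal embeddings also need not extend to nearly orthogonal ones, since the worst-case depth rises from logarithmic to linear.

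These are worst-case statements. The embeddings in Theorem 4 have short descriptions but are not generic, and the constant $c$ is small. The token $u$ in parts 2 and 3 does not occur in training, although part 1 uses only training tokens. The exact dependence of the depth on $\kappa$ remains open, as do the corresponding questions for adaptive step sizes and for separate key and query matrices.

## Appendix A: Auxiliary Results

### A.1 Proof of Lemma 1

A margin is the difference of the table across an edge. The matrix $E^\top G^{-1}wG^{-1}E$ has table $w$ and norm at most $\|w\|/\lambda_-$. This proves part 3.

Level 1 is feasible: give each vertex the rank of its SCC in a reverse topological order. Suppose level $j+1$ is infeasible. By Gordan's alternative, a nontrivial nonnegative combination of features from $T_{j+1}$ lies in $U_j$. Subtracting a suitable combination of features from $S_j$ puts it in $U_{j-1}$. Adding a small multiple of this relation to a multiplier with support $S_j$ gives a multiplier with larger support, a contradiction.

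By construction $0\neq V_j\in U_j\cap U_{j-1}^\perp$. The $V_j$ lie in the $K^2$-dimensional span of the $e_xe_k^\top$, so part 1 follows. Part 2 follows from the definitions. ∎

### A.2 Comparison with an Approximate Trajectory

Let $P_j$ be the projection onto $U_j$, and let $\psi(x)=\min\{x,x^2\}$. For a matrix $W^\circ$ and $\theta\in[0,\infty)^h$, put
$$Z=W^\circ+\sum_{j=1}^h\theta_jV_j,\qquad\omega_0=1,\qquad\omega_j=e^{-\theta_1-\dots-\theta_j}.$$
Let $\Lambda\ge\max\{K,1/\lambda_-,\|V_1\|,\dots,\|V_h\|\}$ and $0\le\zeta\le\Lambda$. Call $Z$ *$(\Lambda,\zeta)$-balanced* if the following hold.

- **(B1)** $\nabla F(Z)+\sum_{j=1}^h\omega_jV_j=\sum_{j=1}^h\omega_jY_j+\mathcal E$, where $Y_j\in U_{j-1}$, $\|Y_j\|\le\Lambda$ and $\|\mathcal E\|\le\zeta$.
- **(B2)** For $0\le j\le h$, each edge of $S_j$ comes from a sample in which both of its tokens have attention at least $\omega_j/\Lambda$ at $Z$.

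Below, $\Gamma$ denotes a fixed power of $\Lambda$ that may change between occurrences. Set
$$\varepsilon=\zeta+\sum_{j=1}^h\omega_je^{-\theta_j},\qquad H(\Delta)=\langle\Delta,\nabla F(Z+\Delta)-\nabla F(Z)\rangle .$$

**Lemma 2.** *If $Z$ is $(\Lambda,\zeta)$-balanced, then for all $\Delta$ and all $0\le j\le h$,*
$$H(\Delta)\ge\omega_j\,\psi(\|P_j\Delta\|)/\Gamma,\tag{2}$$
$$\Big|\Big\langle\Delta,\ \nabla F(Z)+\sum_l\omega_lV_l\Big\rangle\Big|\le\tfrac18H(\Delta)+\Gamma\varepsilon(1+\|\Delta\|).\tag{3}$$

**Proof.** Let $p_i$ and $p_i'$ be the attention distributions of sample $i$ at $Z$ and $Z+\Delta$. Then $H$ is the sum over $i$ of their symmetrized KL divergences. With $r_x=\log(p_i'(x)/p_i(x))$,
$${\rm KL}(p_i\|p_i')=\sum_xp_i(x)(e^{r_x}-1-r_x)\ge\tfrac13\sum_xp_i(x)\psi(|r_x|).$$
For an edge $f$ of this sample, $r_y-r_x=\langle a_f,\Delta\rangle$. So one of $|r_y|,|r_x|$ is at least half the absolute margin.

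Let $\mathfrak m$ be the largest absolute margin of $\Delta$ on $S_0\cup\dots\cup S_j$. By (B2), $H\ge\omega_j\psi(\mathfrak m)/(12\Lambda)$. The table of $\Delta$ is entrywise within $K\mathfrak m$ of a table that is constant on $j$-components. Lemma 1(3) therefore gives $\|P_j\Delta\|\le K^2\mathfrak m/\lambda_-$, and (2) follows.

For $A,A'>0$ and $x\ge0$ we have $Ax\le A'\psi(x)+\frac{A^2}{4A'}(1+x)$. Apply this with $x=\|P_{j-1}\Delta\|$, $A=\Lambda\omega_j$ and $A'=\omega_{j-1}/(8h\Gamma)$, where $\Gamma$ is the constant in (2). Since $\omega_j^2/\omega_{j-1}=\omega_je^{-\theta_j}$,
$$\omega_j|\langle\Delta,Y_j\rangle|\le \frac{H}{8h}+\Gamma\omega_je^{-\theta_j}(1+\|\Delta\|).$$
Summing over $j$ and using (B1) proves (3). ∎

Let $Z(t)$ correspond to $\theta_j=\phi_j(t)$. Then $\omega_j=\phi_j'(t)$.

**Lemma 3.** *Suppose $Z(t)$ is $(\Lambda,\zeta(t))$-balanced for all $t\ge t_0=\gamma\tau_0$, with $\zeta$ nonincreasing. Then for $\tau\ge\tau_0$, the difference $\Delta_\tau=W(\tau)-Z(\gamma\tau)$ satisfies*
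$$\|\Delta_{\tau+1}\|^2\le\|\Delta_\tau\|^2-\tfrac\gamma4H(\Delta_\tau)+\gamma\Gamma\varepsilon(1+\|\Delta_\tau\|),\tag{4}$$
$$\|\Delta_\tau\|\le\|\Delta_{\tau_0}\|+\Gamma\Big(1+\int_{t_0}^\infty\zeta\Big).\tag{5}$$

**Proof.** Write $\Delta_{\tau+1}=\Delta_\tau-\gamma(\mathcal G+\mathcal R)$, where
$$\mathcal G=\nabla F(W(\tau))-\nabla F(Z(t)),\qquad\mathcal R=\nabla F(Z(t))+\frac{Z(t+\gamma)-Z(t)}\gamma .$$
Since $|\phi_j''|=\omega_j(\omega_1+\dots+\omega_j)\le h\omega_1^2$, the difference quotient is within $\Gamma\omega_1^2\le\Gamma\varepsilon$ of $\sum_j\omega_jV_j$. Hence (3) also holds for $|\langle\Delta_\tau,\mathcal R\rangle|$, and (B1) gives $\|\mathcal R\|^2\le\Gamma\varepsilon$.

The function $F$ is convex and $n$-smooth, so co-coercivity gives $\gamma\|\mathcal G\|^2\le H(\Delta_\tau)$. Expanding $\|\Delta_{\tau+1}\|^2$ and using $\|\mathcal G+\mathcal R\|^2\le\frac32\|\mathcal G\|^2+3\|\mathcal R\|^2$ proves (4).

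By (4), the quantity $(1+\|\Delta_\tau\|^2)^{1/2}$ grows by at most $\gamma\Gamma\varepsilon$ per step. The function $\varepsilon$ is nonincreasing, and $\int_0^\infty\phi_j'e^{-\phi_j}=1$. Summing over the steps proves (5). ∎

## Appendix B: Proof of Theorem 2

Constants in this appendix depend on the instance.

**Step 1: the offset.** Let $N_{i,x}$ be the number of occurrences of $x$ in sample $i$. Define
$$\Phi_i(W)=N_{i,y_i}+\sum_{f\in S_0\text{ from sample }i}N_{i,x}e^{-\langle a_f,W\rangle},\qquad\bar\pi_f(W)=e^{-\langle a_f,W\rangle}\sum_{i\text{ contributing }f}\frac{N_{i,x}}{\Phi_i(W)},$$
where $x$ is the token at the head of $f$. The $\Phi_i$ depend only on $P_0W$. We choose $W^\circ$ so that
$$\sum_{f\in S_0}\bar\pi_f(W^\circ)a_f=0,\qquad\sum_{f\in S_j}\bar\pi_f(W^\circ)a_f\in V_j+U_{j-1}\quad(1\le j\le h).\tag{6}$$

Each edge of $S_0$ lies on a directed cycle, so every nonzero element of $U_0$ has a negative margin on $S_0$. The nonnegative convex function $\sum_i\log\Phi_i$ therefore has a minimizer on $U_0$. Take it as $P_0W^\circ$. This gives the first equation in (6).

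Given $W'=P_{j-1}W^\circ$ and a multiplier $\alpha$ with support $S_j$, minimize the coercive function
$$\sum_{f\in S_j}\big(\bar\pi_f(W')e^{-\langle a_f,Y\rangle}+\alpha_f\langle a_f,Y\rangle\big)\qquad\text{over }Y\in U_j\cap U_{j-1}^\perp,$$
and set $P_jW^\circ=W'+Y$. Stationarity is (6) at level $j$. Later components do not affect this equation, and $(I-P_h)W^\circ$ remains free.

**Step 2: bounded error.** For $f\in S_l$ we have $e^{-\langle a_f,Z(t)\rangle}=\omega_le^{-\langle a_f,W^\circ\rangle}$. Since $\phi_{j+1}=o(\phi_j)$, there is $b\in(0,1]$ such that $\chi=\omega_he^{-b\phi_h}$ satisfies
$$e^{-\langle a_f,Z(t)\rangle}=O(\chi)\ \text{ for discarded }f,\qquad\omega_je^{-\phi_j}=O(\chi)\ \text{ for }1\le j\le h.$$
Relative to the label's logit, the softmax denominator of sample $i$ is therefore $\Phi_i(W^\circ)+O(\omega_1)$. This gives (B2), and it gives
$$\pi_f=\omega_l\,\bar\pi_f(W^\circ)(1+O(\omega_1))\qquad\text{for }f\in S_l.$$
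For $l=0$ the resulting error in (1) lies in $U_0$, and we absorb it into $\omega_1Y_1$. For $l\ge1$ it is $O(\omega_1^2)=O(\chi)$. With (6), this proves (B1) for $\zeta=O(\chi)$. Since $\int_t^\infty\chi=e^{-b\phi_h(t)}/b$, Lemma 3 shows that $\Delta_\tau$ is bounded.

**Step 3: the rate.** Only discarded edges contribute to $(I-P_h)\nabla F(W(\tau))$, and by Step 2 their contribution is $O(\chi)$. Hence $(I-P_h)W(\tau)$ converges with error $O(e^{-b\phi_h})$. Take its limit as the free component of $W^\circ$. Step 2 applies to this choice too.

Since $\Delta_\tau$ is bounded, $\psi(\|P_h\Delta_\tau\|)$ is at least a constant times $\|P_h\Delta_\tau\|^2=\|\Delta_\tau\|^2-O(e^{-b\phi_h})$. After decreasing $b$ to a suitable value below $1/2$, inequalities (2) and (4) give
$$\|\Delta_{\tau+1}\|^2\le(1-2b\gamma\omega_h)\|\Delta_\tau\|^2+C_1\gamma\omega_he^{-b\phi_h}.$$
If $\|\Delta_\tau\|^2\le C_2e^{-b\phi_h(t)}$ with $C_2\ge C_1/b$, then the right side is at most
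$$C_2e^{-b\phi_h(t)}(1-b\gamma\omega_h)\le C_2e^{-b\phi_h(t+\gamma)},$$
by concavity of $\phi_h$. Induction and the identity $e^{\phi_h}=1+\phi_{h-1}$ prove the expansion, after renaming $b$.

On a prompt, a token that is not lexicographically maximal for $(v_1,\dots,v_h)$ trails the maximal ones by $\Omega(\phi_h)$. Logit differences between maximal tokens converge at the stated rate. This proves the last claim, after decreasing $b$ once more. ∎

## Appendix C: Proof of Theorem 3

We use one observation twice. If $G$ is diagonal and $W\in U_j$, then
$$\sum_{(x,k)\in\mathcal C}w(x,k)/G_{xx}=0\qquad\text{for every $j$-component }\mathcal C.\tag{7}$$
Indeed, this holds for each feature that spans $U_j$.

### C.1 Generic Embeddings

Suppose $h\ge2$ and take $f\in S_2$. Its ends lie in different $1$-components, because $v_2$ separates them. Also $\langle a_f,V_1\rangle=1$.

Fix a triple $(S_0,S_1,f)$ that arises in this way. For every positive definite $G$, exactly one element of $U_1$ has margin $0$ on $S_0$ and margin $1$ on $S_1$. Solving for it on a spanning forest shows that its margin on $f$ is a rational function $r(G)$.

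For diagonal $G$, equation (7) shows that its table on each $1$-component is a fixed function minus its mean with weights $1/G_{xx}$. The two components at the ends of $f$ contain disjoint sets of tokens, so their weights vary independently. If both fixed functions are constant, then $r=0$ on diagonal matrices. Otherwise $r$ is not constant.

In either case $r\not\equiv1$, so $\{E:r(EE^\top)=1\}$ is a null set. There are finitely many triples. ∎

### C.2 Orthogonal Embeddings

We claim that for $f\in T_j$, the two $(j-1)$-components at the ends of $f$ have at least $2^j$ vertices in total. They are distinct because $v_j$ separates them, which settles $j=1$.

Let $f\in T_{j+1}$, and let $\mathcal C,\mathcal C'$ be the $j$-components at its ends. If each contains an edge of $S_j$, then each has at least $2^j$ vertices by induction.

Otherwise one of them, say $\mathcal C$, is a single $(j-1)$-component. By (7), $v_j=0$ on $\mathcal C$, so $v_j=\pm1$ at the other end of $f$. On $\mathcal C'$, the table $v_j$ changes by $0$ or $1$ along edges and has weighted mean zero. Some edge $f'\in S_j$ inside $\mathcal C'$ therefore has end values $0$ and $\mp1$. The four $(j-1)$-components at the ends of $f$ and $f'$ are distinct, and both edges lie in $T_j$. They contain at least $2^{j+1}$ vertices in total, which proves the claim. Taking $j=h$ gives $2^h\le K$.

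For the example, we follow Haiden et al. Start with one vertex and repeat the following operation $h$ times. Replace each vertex $x$ by a new edge $x^+\to x^-$, and replace each old edge $y\to x$ by $y^+\to x^-$. The result is a tree on $2^h$ vertices. Its first SVM has values $\pm\frac12$, all edges are tight, and the unique multiplier is supported on the new edges. Contracting these edges recovers the previous tree with equal vertex weights. Its depth is therefore $h$.

Realize each edge $y\to x$ by the sequence $(y,x,q)$ with label $y$. Add the sequences $(\mathsf c_0,\mathsf c_1,q)$ and $(\mathsf c_1,q)$, labelled by their first tokens. Then $v_1(q,q)=-1$, and every edge into $q$ except $\mathsf c_1\to q$ is discarded at level 1. This uses $2^h+3$ tokens. ∎

### C.3 Bounded Condition Number

Let $\mu_j$ be the size of a maximum matching in $S_j\cup\dots\cup S_h$. It is nonincreasing in $j$ and lies in $[1,K^2/2]$. For a power of two $\mu$, let $I$ be the interval of levels with $\mu\le\mu_j<2\mu$. Suppose $\ell=|I|\ge1$.

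**Norms must be large.** Let $l=\max I$, and let $A$ be the sum of the features of a matching of size $\mu$ in $S_l\cup\dots\cup S_h$. Then $\|A\|^2\le2\mu\lambda_+^2$, and $\langle A,V_j\rangle=\mu$ for all $j\in I$. Bessel's inequality gives
$$\sum_{j\in I}\|V_j\|^{-2}\le2\lambda_+^2/\mu.\tag{8}$$

**Large norms require merging.** Since $V_j\in U_j$, Lemma 1(3) gives
$$\lambda_-\|V_j\|\le\|v_j-w\|\qquad\text{for every table $w$ constant on $j$-components}.\tag{9}$$
The endpoints of a maximum matching at level $\min I$ form a set of fewer than $4\mu$ vertices. This set meets every edge of $S_j$ for every $j\in I$. Call a component *marked* if it contains one of these vertices.

A $j$-component is a union of $(j-1)$-components, its *children*, joined by edges of $S_j$. The table $v_j$ is constant on each child and changes by one along these edges. No such edge joins two unmarked children. Let $r$ be the number of marked children.

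- If $r=0$, there is only one child, and $v_j$ is constant.
- If $r=1$, every other child is adjacent to the marked one. The squared distance of $v_j$ from a constant is at most the number of vertices in unmarked children.
- If $r\ge2$, a simple path between children has at most $2r$ edges. So $v_j$ is entrywise within $r\le2(r-1)$ of a constant, and its squared distance from that constant is at most $4K(r-1)^2$.

Let $b_j$ count the vertices whose component becomes marked at level $j$. Let $d_j$ be the decrease in the number of marked components at that level. Then (9) gives
$$\lambda_-^2\|V_j\|^2\le b_j+4Kd_j^2,\qquad\sum_{j\in I}b_j\le K^2,\qquad\sum_{j\in I}d_j\le4\mu .$$

**Combining the bounds.** At least $\ell/2$ levels in $I$ satisfy both $b_j\le4K^2/\ell$ and $d_j\le16\mu/\ell$. Substituting these levels into (8) gives
$$\ell\mu\le4\kappa^2\Big(\frac{4K^2}\ell+\frac{1024K\mu^2}{\ell^2}\Big).$$
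One of the two terms accounts for at least half of the right side, so
$$\ell\le\sqrt{32/\mu}\;\kappa K+(8192\,\kappa^2K\mu)^{1/3}.$$
Summing over powers of two $\mu\le K^2/2$ gives $h\le20\kappa K+78\kappa^{2/3}K\le100\kappa K$. The bound $h\le K^2$ is in Lemma 1. ∎

## Appendix D: Proof of Theorem 4

Constants in this appendix are absolute. We use integers $D\ge3$, $s\ge30$ and $m,m',\sigma\ge1$ such that $h=mm'$ and $\sigma D\ge4s^2h$:

- in case (A), $s=\lceil15/\delta\rceil$, $\sigma=m=1$, $m'=h$ and $D=4s^2h$;
- in case (B), $s=30$, $D=3$, $m=m'=\lfloor cK\rfloor$ and $\sigma=2s^2h$.

The construction uses $25(2Dm+2m'+2D-1)+2$ tokens. This is at most $K$ when $c$ is small enough. We pad the vocabulary with unused orthonormal tokens.

### D.1 Tokens and Embeddings

A *ladder* consists of $2D$ tokens $i^+,i^-$ for $i\in[D]$. On it, define
$$z(i^\pm)=\pm\tfrac12,\qquad\rho(i^\pm)=\tfrac{D+1}2-i .$$
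These vectors are orthogonal, and $\|\rho\|^2=D(D^2-1)/6\ge D^3/7$. We use three kinds of edges.

| Edge | Margin under $z$ | Margin under $\rho$ |
|---|---|---|
| ${\rm rung}_i:\ i^+\to i^-$ | 1 | 0 |
| ${\rm diag}_i:\ i^+\to(i+1)^-$ | 1 | 1 |
| ${\rm rail}_i^\pm:\ i^\pm\to(i+1)^\pm$ | 0 | 1 |

Identify an edge with the indicator of its tail minus the indicator of its head. With $\beta_i=i(D-i)$, we have $\beta_i-\beta_{i-1}=2\rho(i^\pm)$. Hence
$$z=\tfrac12\sum_i{\rm rung}_i,\qquad\rho=\tfrac12\sum_{i,\pm}\beta_i\,{\rm rail}_i^\pm=\sum_i\beta_i\,{\rm diag}_i-\tfrac12\sum_i(\beta_{i-1}+\beta_i)\,{\rm rung}_i.\tag{10}$$

There are 25 *groups* of tokens, indexed by $g\in\mathbb Z_{25}$. Each has $m$ ladders, $m'$ queries, a twin $\tilde q$ for each query $q$, and chain tokens $\mathsf c_1,\dots,\mathsf c_{2D-1}$. There is one further token $o$. The last token, $u$, is added in D.4.

Within a group, ladder $\iota$ and query $k$ form *cell* $l=(k-1)m+\iota\in[h]$. A table on the ladder tokens and queries of one group is then a vector in $\mathbb R^{2D}\otimes\mathbb R^m\otimes\mathbb R^{m'}=\mathbb R^{2D}\otimes\mathbb R^h$. Define
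$$M_{ll'}=\mathbf 1[l'\ge l+2],\qquad\nu=\frac1{\sigma\|\rho\|^2},\qquad Q=\nu\,\rho z^\top\otimes M .$$

Splitting according to $k'=k$, $k'=k+1$ and $k'\ge k+2$ writes $M=\sum_{r=1}^3M_r\otimes M_r'$, with zero-one matrices of sizes $m$ and $m'$. Thus $Q=\sum_{r=1}^3A_r\otimes A_r'$, where
$$A_r=sm'\nu\,\rho z^\top\otimes M_r,\qquad A_r'=\frac{M_r'}{sm'} .$$
The absolute row and column sums of $A_r$ are at most $7sh/(2\sigma D)\le1/s$. Those of $A_r'$ are also at most $1/s$.

For $r=4,\dots,12$, let $(A_r,A_r')$ run over the nine pairs $(\frac12A_i^\top A_{i'},\,A_i'^\top A_{i'}')$ with $i,i'\le3$. Their absolute row and column sums are at most $1/s^2$, and
$$\sum_{r=1}^{12}A_r\otimes A_r'=Q+\tfrac12Q^\top Q.\tag{11}$$

Let $J$ act on each ladder as $I-(1-1/\sigma)\rho\rho^\top/\|\rho\|^2$. We define the symmetric matrix $G$ as follows.

- On ladder tokens, block $(g,g)$ is $J^2$, and block $(g,g+r)$ is $JA_rJ$ for $1\le r\le12$.
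- On queries, block $(g,g)$ is $I$, and block $(g,g+r)$ is $A_r'$ for $1\le r\le12$.
- For distinct queries $q,q'$, set $G_{\tilde q\tilde q'}=G_{\tilde qq'}=G_{qq'}$.
- All entries not determined by these rules and symmetry are those of the identity.

If $J$ is replaced by $I$, the absolute off-diagonal row sums are at most $7/s$ for ladder tokens and at most $14/s<1/2$ for the others. Hence $G$ is positive definite with $\lambda_-\ge1/(2\sigma^2)$, and its diagonal entries are at most one. In case (A) we have $J=I$, so the diagonal entries equal one. Take embeddings with this Gram matrix.

### D.2 The Dataset and Its Hierarchy

To add a *main edge* $f=(y\to x)$ with weight $n_f$ under query $q$, add $n_f$ copies of the sequence $(y,x,q)$ with label $y$. If $x=q$, use the sequence $(y,q)$ instead. In every group, add these main edges:

- in cell 1, the rails, with weights $\sigma^2\beta_i$;
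- in each cell $l\ge2$, the rungs with weight $1$ and the diagonals with weights $2\sigma^2\beta_i$;
- under each query $q$, the chain $\tilde q\to\mathsf c_1\to\dots\to\mathsf c_{2D-1}\to q$, whose $i$-th edge has weight $i(2D+1-i)$.

Let $n_1$ be the number of these samples, and let $q^*$ be the last query of group $0$. Add $n_0=10^4n_1$ copies of $(o,q^*)$ with label $o$. Then $n\le K^{O(1)}$. Every edge that is not a main edge runs from a label to its query. We call these *side edges*.

**Lemma 4.** *This dataset is acyclic and has depth $h$. Moreover:*

1. *$S_1$ consists of the rails, the chains and the rungs of cell 2. For $j\ge2$, $S_j$ consists of the diagonals of cell $j$ and, if $j<h$, the rungs of cell $j+1$.*
2. *On cell $l$, the table $v_j$ equals $0$, $\rho$ or $z$ according as $l<j$, $l=j$ or $l>j$.*
3. *Side edges have margin at least $2$ under $V_1$, and at least $-D/2$ under every $V_j$.*
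4. *$V_j=\frac12\sum_{f\in S_j}n_fa_f+Y_j$ with $Y_j\in U_{j-1}$, and $\|V_j\|,\|Y_j\|\le K^{O(1)}$.*

**Proof.** We define candidates $V_j=E^\top C_jE$, whose tables are $GC_jG$, and verify the optimality conditions. Let $\mathbf 1_l$ be the $l$-th basis vector of $\mathbb R^h$, with $\mathbf 1_{h+1}=0$. On the ladder tokens and queries of each group, let $C_j$ equal
$$\mathsf C_j=\rho\otimes\Big(\sigma^2\mathbf 1_j-\frac{\|z\|^2}{\|\rho\|^2}M\mathbf 1_{j+1}\Big)+z\otimes\mathbf 1_{j+1}.$$
In addition, column $q$ of $C_1$ contains the vector $\varrho_q$ with values $D,D-1,\dots,-D$ along the chain of $q$. All other entries are zero.

*Tables on the ladders.* The table on the cells of group $g$ is a sum over $g'$. Each term applies the Kronecker product of the ladder block $(g,g')$ and the query block $(g,g')$ to $\mathsf C_j$. By (11), the sum is
$$J(I+Q+Q^\top+Q^\top Q)J\,\mathsf C_j=J(I+Q)^\top(I+Q)J\,\mathsf C_j .$$
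Use $J\rho=\rho/\sigma$, $Jz=z$ and $z\perp\rho$. First,
$$(I+Q)J\,\mathsf C_j=\sigma\rho\otimes\mathbf 1_j+z\otimes\mathbf 1_{j+1}.$$
Applying $J(I+Q)^\top$ then gives
$$\rho\otimes\mathbf 1_j+z\otimes(\mathbf 1_{j+1}+M^\top\mathbf 1_j)=\rho\otimes\mathbf 1_j+z\otimes\sum_{l>j}\mathbf 1_l .$$
This is part 2.

*Tables on the chains.* The columns of $G-I$ indexed by $q$ and $\tilde q$ coincide, and those indexed by the $\mathsf c_i$ vanish. Hence $G\varrho_q=\varrho_q$. Queries in one group are orthonormal, and chains in different groups are disjoint. So $v_1(\cdot,q)=\varrho_q$ on the chain of $q$, and $v_j(\cdot,q)=0$ there for $j\ge2$. Also $v_j(o,q^*)=0$ for all $j$.

In particular $v_1(q,q)=-D$. Since $|\rho|,|z|\le(D-1)/2$ and $D\ge3$, part 3 follows. Every edge has positive margin under $V_1$, so the dataset is acyclic. A main edge in the set claimed to be $S_l$ has margin $\mathbf 1[j\le l]$ under $V_j$.

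*Multipliers.* The vector $\varrho_q$ is half the weighted sum of the edges of its chain. The vector $M\mathbf 1_{j+1}$ is supported on cells $l<j$, whose main edges belong to levels below $j$. The rungs of cell $j$ belong to level $j-1$. So (10) gives the identity in part 4. The norm bounds hold because all parameters are polynomial in $K$.

We now argue by induction on $j$. The candidate $V_j$ is feasible and has the multiplier $n_f/2$ on the claimed set $S_j$, so it is optimal. The side edges are discarded at level 1. If $j<h$ and $\alpha$ is any multiplier at level $j$, pairing with the candidate $V_{j+1}\perp V_j$ gives
$$0=\langle V_j,V_{j+1}\rangle=\sum_{f\in S_{j+1}\cup\dots\cup S_h}\alpha_f .$$
So no multiplier has larger support. This proves part 1 and shows that the depth is $h$. ∎

### D.3 Tracking with Polynomial Error

By (1), $\langle\nabla F,V_1\rangle<0$ everywhere. Hence $\|\bar W_R\|=R$ and $\nabla F(\bar W_R)=-\lambda\bar W_R$ for some $\lambda>0$. Define $\vartheta_0=1/\lambda$, and define $\vartheta_j>0$ by $\vartheta_je^{\vartheta_j}=\vartheta_{j-1}$. Note that $\vartheta_j\le\log(1+\vartheta_{j-1})$.

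**Lemma 5.** *There is an integer $B$ with $s\le B\le K^{O(1)}$ such that, for all $\eta\in(0,1]$, $\tau\ge0$ and $R>0$,*
$$\Big\|W(\tau)-\sum_j\phi_j(t)V_j\Big\|\le B,\qquad\Big\|\bar W_R-\sum_j\vartheta_jV_j\Big\|\le B .$$
*Moreover, $F(W(\tau))\le10^{-3}$ once $t\ge B$.*

**Proof.** Take $W^\circ=(\log2)V_1$. Suppose $\theta_1\ge K^4$ and $0\le\theta_j\le\log(1+\theta_{j-1})$ for $j\ge2$. Then $Dh\,\theta_2\le K^2\sqrt{\theta_1}\le\theta_1$. By Lemma 4,
$$e^{-\langle a_f,Z\rangle}=\omega_j/2\ \ \text{ for }f\in S_j,\qquad e^{-\langle a_f,Z\rangle}\le\omega_1^{3/2}\ \ \text{ for side edges}.$$
Each sample has at most two edges. By (1),
$$-\nabla F(Z)=\sum_j\frac{\omega_j}2\sum_{f\in S_j}n_fa_f+O(n\omega_1^{3/2}).$$
Both tokens of a main edge in $S_j$ have attention at least $\omega_j/6$ in its samples. With Lemma 4(4), this shows that $Z$ is balanced with $\Lambda=K^{O(1)}$ and $\zeta=O(n\omega_1^{3/2})$.

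*Gradient descent.* For any matrix $U$, convexity and smoothness give the standard bound
$$2t\big(F(W(\tau))-F(U)\big)+\|W(\tau)-U\|^2\le\|U\|^2 .$$
Since $F(\theta V_1)\le2ne^{-\theta}$ for $\theta\ge0$, the choice $U=\phi_1(t)V_1$ yields
$$2tF(W(\tau))+\|W(\tau)-\phi_1V_1\|^2\le\phi_1^2\|V_1\|^2+4n .$$
This proves the claim about $F$. It also bounds the error by $K^{O(1)}$ up to the first step at which $\phi_1\ge K^4$. From that step on, apply (5).

*Regularization path.* Take $\theta=\vartheta$, so that $\omega_j=\lambda\vartheta_j$. The matrix $\bar W_R$ minimizes $F+\frac\lambda2\|\cdot\|^2$. Comparison with $\vartheta_1V_1$ gives $\|\bar W_R\|^2\le\vartheta_1^2\|V_1\|^2+4n\vartheta_1$, which suffices when $\vartheta_1\le K^4$.

Otherwise $Z$ is balanced. Since $xe^{-x/2}\le1$, we have $\varepsilon\le\lambda K^{O(1)}$. Put $\Delta=\bar W_R-Z$. Stationarity and (3) give
$$\lambda\|\Delta\|^2+H(\Delta)=-\Big\langle\Delta,\ \lambda W^\circ+\nabla F(Z)+\sum_j\omega_jV_j\Big\rangle\le\tfrac18H(\Delta)+\lambda K^{O(1)}(1+\|\Delta\|).$$
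Hence $\|\Delta\|\le K^{O(1)}$. ∎

### D.4 The Test Prompts

Let $x_1,x_2$ be the tokens $1^-,2^-$ of the last ladder in group $0$. Under the query $q^*$ they lie in cell $h$, so
$$v_j(x_1,q^*)-v_j(x_2,q^*)=\mathbf 1[j=h].\tag{12}$$

**Part 1.** Use the prompt $(x_1,x_2,q^*)$. Under $V_1$, the tokens $x_1$ and $x_2$ both score $-\frac12$, while $q^*$ scores $-D$. Also $W^{\rm fin}=0$, because the dataset is acyclic. The two-term formula therefore gives $x_1$ and $x_2$ limiting probability $1/2$ each. By (12) and Lemma 5, gradient descent gives $p(x_2)=\Theta(e^{-\phi_h})=\Theta(1/\phi_{h-1})$.

**The token $u$.** Put $\xi=1/(8B)$. Let $e_u$ be the unit vector obtained from $\xi(e_{x_1}-e_{x_2})$ by adding a component orthogonal to all other embeddings. The embeddings remain independent, and $G$ remains rational with numerators and denominators of size $K^{O(1)}$.

In case (A), this adds at most $2\xi$ to the off-diagonal sum of each ladder row, and the new row has off-diagonal sum at most $4\xi$. All these sums therefore remain at most $14/s\le\delta$.

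The token $u$ does not occur in training, so the hierarchy and both algorithms are unchanged. Both $W(\tau)$ and $\bar W_R$ lie in the span of the features. Write $w_x=w(x,q^*)$. Then $w_u=\xi(w_{x_1}-w_{x_2})$. With $\theta_h=\phi_h(t)$ or $\theta_h=\vartheta_h$, Lemma 5 and (12) give
$$|w_u-\xi\theta_h|\le\tfrac14,\qquad w_o\le B,\qquad w_{q^*}\le B.\tag{13}$$
Use the prompt $(o,u,q^*)$. By (13), $p(u)\to1$ whenever $\theta_h\to\infty$, and $w_u\le\frac12$ whenever $\theta_h\le2B$.

**Part 2.** The inequality $\log(2+e^x)\le x+1$ for $x\ge1$ gives, by induction, $\phi_j({\rm tow}(j))\le2$. Since $t\le\tau$, we have $w_u\le\frac12$ for all $\tau\le{\rm tow}(h)$.

Next we bound $w_o$ from below. In one step, the samples $(o,q^*)$ increase $w_o$ by $\gamma n_0/(1+e^{w_o-w_{q^*}})$ and decrease $w_{q^*}$ by the same amount. Each other sample leaves $w_o$ unchanged and moves $w_{q^*}$ by at most $2\gamma$. Hence $w_o$ is increasing, and $w_{q^*}\ge-w_o-2n_1t$.

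As long as $w_o\le3$ and $t\le1/n_1$, each step raises $w_o$ by at least $\gamma n_0/(1+e^8)$. There are more than $1/(\gamma n_1)$ steps with $t\le1/n_1$, and $10^4>3(1+e^8)$. Therefore $w_o\ge3$ for all $t\ge2$.

For $t\ge B$, the bound $F\le10^{-3}$ gives $e^{w_{q^*}-w_o}\le0.002$. So for $nB/\eta\le\tau\le{\rm tow}(h)$,
$$p(o)\ge\frac1{1+e^{-5/2}+0.002}>0.9 .$$
Finally $\phi_h(t)\to\infty$, so $p(u)\to1$.

**Part 3.** The $V_j$ are orthogonal and $\|V_1\|\ge1$, so Lemma 5 gives $\vartheta_1\le R+B$. The function $\phi_{h-1}$ is increasing and $1$-Lipschitz. For $R\le{\rm tow}(h-1)$, it follows that
$$\vartheta_h\le\phi_{h-1}(R+B)\le2+B\le2B .$$
Thus $w_u\le\frac12$. Stationarity and (1) give $w_o>0$, so $p(u)\le1/(1+e^{-1/2})<2/3$.

As $R\to\infty$, Lemma 5 forces $\vartheta_1\to\infty$, and hence $\vartheta_h\to\infty$. By (13), $p(u)\to1$. ∎
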